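# DP OPTIMIZATION: WORST-CASE AND SMOOTHED COMPLEXITY OF EXACT LOCAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many convex subproblems are needed to find an exact local minimizer of a difference of convex polyhedral (DP) functions that is bounded from below. Suppose that the concave part has $l$ pieces and the convex part is accessed only through such subproblems. In dimension three, the worst-case number is then of order $l$ for deterministic methods and $\sqrt l$ for randomized ones. Our main result concerns perturbed problems. Let the subtracted function be a sum of maxima with $m$ affine terms in total, so that $l$ may be exponential in $m$. If the data are normalized and the constant terms carry Gaussian noise of standard deviation $\sigma$, a new randomized method finds an exact local minimizer with an expected number of linear programs polynomial in $m$ and $1/\sigma$. In the real-number model, the same theorem gives a smoothed polynomial-time algorithm for every combinatorial local search problem with linear costs on $0/1$ vectors and polynomial-size neighbourhoods that do not depend on the weights.

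**Key words:** *DP optimization, local search, smoothed analysis, oracle complexity, randomized algorithms*

**Mathematics Subject Classification:** *90C26, 65K05, 68Q25*

---

## 1 Introduction

A continuous piecewise linear function can be written as $f=f_1-f_2$ with $f_1,f_2$ convex and polyhedral. Replacing $f_2$ by one of its $l$ affine pieces gives a convex subproblem, and solving all $l$ subproblems gives a global minimizer. In applications $f_2$ is often a sum of many maxima. Then $l$ is exponentially large, and one looks for a local minimizer instead.

Bagirov and Ugon [4] give an exact local method that passes from one subproblem to another. Their bound on the number of subproblems is $l$, the same as for enumeration, although they remark that the method avoids most of them [4, Proposition 6.8 and Remark 6.9]. We ask when exact local minimization is provably cheap, and obtain three answers.

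1. In the worst case, deterministic methods that access $f_1$ through convex subproblems need $\Omega(l)$ of them, and randomized methods need $\Omega(\sqrt l)$. Both bounds hold in $\mathbb R^3$ and both are attained (Theorem 4.1).

2. Suppose that each of the $l$ constant terms is perturbed independently by Gaussian noise of standard deviation $\sigma$. Then the method of [4] solves $O(\ln l+\sqrt{\ln l}\,\Delta/\sigma)$ subproblems in expectation, where $\Delta$ is the initial optimality gap (Theorem 5.1).

3. Suppose that the constant terms depend linearly on only $m$ perturbed parameters, and that their coefficient vectors have mutual distances in $[1,D]$. Then a new method finds an exact local minimizer with an expected number of subproblems polynomial in $m$, $D$, $\ln l$ and $\Delta/\sigma$ (Theorem 6.7).

The third statement is the main result. It covers sums of maxima, for which the unperturbed problem is PLS-hard. Its proof uses very little of the DP structure, so it also applies to locally optimal cuts in arbitrary graphs, $k$-optimal tours and pure equilibria of congestion games (Corollary 6.10 and Example 7.3).

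The method does not descend on the given instance alone. It descends while the parameters follow a Brownian path that ends at the given instance.

Section 2 reviews earlier work and Section 3 fixes the setting. The three results are proved in Sections 4, 5 and 6. Section 7 gives examples, and Section 8 states what remains open.

## 2 Related work

The exact method of [4] is close to the DC algorithm, whose finite convergence on polyhedral problems is classical [15]. Dolgopolik [8] proves finite convergence of codifferential methods on piecewise affine functions. The complexity of testing stationarity at a given point is studied in [20, 21].

Smoothed analysis was introduced by Spielman and Teng [19]. For global binary optimization there is a general theorem: a pseudo-polynomial algorithm yields a smoothed polynomial one [5, 16]. It rests on the gap between the best and the second best solution, and this gap says nothing about the local optimum that an algorithm happens to approach. For local search, the general result of [14] gives approximate local optima.

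Smoothed bounds for exact local optima have been obtained by showing that improving steps, or short sequences of them, make substantial progress. This gives polynomial bounds for 2-opt [9], for $k$-means [3] and for single flips in maximum cut on complete graphs [2]. For single flips on arbitrary graphs it gives a quasi-polynomial bound [7]. A framework for such arguments, under structural conditions on the neighbourhood, is given in [10]. They cannot cover all neighbourhoods, since improving sequences of triple flips can remain superpolynomially long after perturbation [12]. We know of no earlier smoothed polynomial bound, for any algorithm, that holds for arbitrary neighbourhoods.

Several ingredients below are borrowed. The randomized upper bound in Section 4 is Aldous's sampling argument [1], and hidden paths are a standard source of lower bounds for local search. The shift argument in Section 5 is of the kind used for perturbed leader algorithms [11]. Random homotopies ending at the input have been used in the smoothed analysis of polynomial systems [6]. Our step size rule resembles the walk on spheres [13].

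## 3 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $z_+=\max\{z,0\}$. Algorithms use exact real arithmetic and may sample uniform and Gaussian variables.

A standard Gaussian vector $\xi\in\mathbb R^m$ satisfies $\mathbb E e^{\|\xi\|^2/4}=2^{m/2}$. Hence
$$
\mathbb P\big(\|\xi\|\ge 2\sqrt{m+s}\big)\le e^{-s},\qquad s\ge0. \tag{3.1}
$$
For a standard Gaussian number $\zeta$ we also use $\mathbb P(\zeta\ge t)\le\frac12e^{-t^2/2}$, $t\ge0$.

### 3.1 DP functions and their convex subproblems

Let $J=\{1,\dots,l\}$ with $l\ge2$. For a parameter $b\in\mathbb R^m$ consider the problem
$$
\text{minimize } f(x,b)=f_1(x)-f_2(x,b),\qquad x\in\mathbb R^n, \tag{3.2}
$$
where
$$
f_2(x,b)=\max_{j\in J}\varphi_j(x,b),\qquad \varphi_j(x,b)=\langle a^j,x\rangle-\beta_j-\langle y^j,b\rangle .
$$
The function $f_1$ is proper, convex and polyhedral. It may take the value $+\infty$, so linear constraints are included. An index $j$ is *active* at $x$ if $\varphi_j(x,b)=f_2(x,b)$.

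We assume that $f(\cdot,b)$ is bounded from below. This property does not depend on $b$. Each subproblem
$$
\text{minimize } f_1(x)-\langle a^j,x\rangle \tag{3.3}
$$
then has a solution. Let $x^j$ be the solution returned by a fixed deterministic solver. It does not depend on $b$. Put
$$
V_j(b)=f_1(x^j)-\varphi_j(x^j,b),\qquad G_j(b)=\max_{k\ne j}\big[\varphi_k(x^j,b)-\varphi_j(x^j,b)\big]. \tag{3.4}
$$
The optimal value of (3.2) is $\min_jV_j(b)$.

The following is the standard local optimality condition; compare [4, Proposition 4.2].

**Proposition 3.1.** *If $a^k\in\partial f_1(x)$ for every $k$ active at $x$, then $x$ is a local minimizer of (3.2). In particular, $x^j$ is a local minimizer whenever $G_j(b)<0$.*

*Proof.* For every such $k$ and every $z$ we have $f_1(z)-\varphi_k(z,b)\ge f(x,b)$. No other index is active near $x$, which proves the first claim. If $G_j(b)<0$, then only $j$ is active at $x^j$, and $a^j\in\partial f_1(x^j)$. □

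### 3.2 Descent systems

**Definition 3.2.** A *descent system* consists of affine functions $V_j(b)=v_j+\langle y^j,b\rangle$ for $j\in J$, sets $\mathcal N(j)\subset J\setminus\{j\}$, and numbers $r_{jk}\ge0$ for $k\in\mathcal N(j)$. Its *gain functions* are
$$
G_j(b)=\max_{k\in\mathcal N(j)}\big[V_j(b)-V_k(b)-r_{jk}\big], \tag{3.5}
$$
with $\max\emptyset=-\infty$. The system has *width* $D\ge1$ if
$$
\|y^j-y^k\|\le D\ \text{ for all } j,k,\qquad \|y^j-y^k\|\ge1\ \text{ for } k\in\mathcal N(j). \tag{3.6}
$$
An index $j$ is *stable* at $b$ if $G_j(b)<0$.

An *evaluation* computes $G_j(b)$ and a maximizing index $k$, with ties broken by a fixed rule. A *move* replaces $j$ by this $k$, and lowers $V$ by at least $G_j(b)$. *Plain descent* starts at the index $1$ and moves as long as $G_j(b)>0$.

Problem (3.2) defines a descent system with $\mathcal N(j)=J\setminus\{j\}$ and
$$
r_{jk}=\big[f_1(x^j)-\langle a^k,x^j\rangle\big]-\big[f_1(x^k)-\langle a^k,x^k\rangle\big]\ge0 .
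$$
Substitution shows that (3.5) agrees with (3.4). One subproblem is solved at the start and one at each move. By Proposition 3.1, a stable index gives an exact local minimizer.

In the *smoothed model*, the system and a vector $\bar b$ are fixed arbitrarily, and then $b$ is drawn from $N(\bar b,\sigma^2I)$. An algorithm receives $b$ and $\sigma$ and must find an index that is stable at $b$. It is given neither $\bar b$ nor the initial gap
$$
\Delta=V_1(\bar b)-\min_{j\in J}V_j(\bar b).
$$

## 4 Worst-Case Complexity of Local Minimization

In this section $b$ is fixed and omitted. The algorithm knows $f_2$ and learns about $f_1$ by queries. A *query* is any proper closed convex function $\psi$. The answer consists of the infimum of $f_1+\psi$ and, if it is attained, a minimizer $x$ together with the set $\partial f_1(x)$. The minimizer is chosen from the solution set by a fixed rule. Queries thus include the subproblems (3.3), proximal steps and subproblems with additional constraints.

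**Theorem 4.1.** *In every dimension, a local minimizer can be found deterministically with $l$ queries, and by a randomized algorithm with at most $2\sqrt l+1$ queries in expectation. For $n=3$, in the worst case every deterministic algorithm needs $\Omega(l)$ queries, and every randomized algorithm that succeeds with probability at least $1/2$ needs $\Omega(\sqrt l)$.*

*Proof.* **Upper bounds.** At $x^j$, either Proposition 3.1 applies, or some active $k$ has $a^k\notin\partial f_1(x^j)$. In the second case $V_k<f(x^j)\le V_j$, and we pass to $k$. No index is repeated, as in [4], so $l$ queries suffice.

For the randomized bound, first sample $p=\lceil\sqrt l\rceil$ indices independently and uniformly, and start from the best one. The expected number of indices with a smaller value is at most $\sum_{i=1}^l(1-i/l)^p\le l/(p+1)\le\sqrt l$.

**The hard instances.** Let
$$
\varphi_j(x)=jx_1+j^2x_2+j^3x_3-j^4 .
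$$
A quartic has at most four roots, so at most four indices are active at any point. For $j\ne k$, let the coordinates of $p_{jk}$ be the coefficients of $t,t^2,t^3$ in $-(t-j)^2(t-k)^2$. Exactly $j$ and $k$ are active at $p_{jk}$. Let $X$ be a cube containing all these points in its interior, and let $P_j$ be the set of points of $X$ where $j$ is active.

Given a permutation $\pi$ of $J$, put $z_t=p_{\pi(t)\pi(t+1)}$ for $1\le t<l$, and call $\pi(t)$ and $\pi(t+1)$ *consecutive*. On $P_j$, let $u$ be the least nonnegative concave function with $u(z_t)\ge t$ for all $z_t\in P_j$. Its restriction to a face of $P_j$ is determined by the points $z_t$ in that face. Therefore $u$ is well defined, continuous and piecewise linear on $X$. For $j\ne k$, it vanishes on $P_j\cap P_k$ unless $j$ and $k$ are consecutive.

Choose $\eta>0$ so small that the following hold for every $\pi$:

(a) $f_2-\eta u$ is convex on $X$;

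(b) $\eta u\le\frac15(f_2-\varphi_j)$ on $P_k$ whenever $j\ne k$ are not consecutive.

To see that this is possible, refine the cells $P_j$ to a triangulation on whose simplices $u$ is affine. Across a facet inside a cell, $-u$ is convex. Across a facet between two cells, $f_2$ has a strict convex kink. This gives (a). It suffices to check (b) at the vertices of the triangulation, and $u$ vanishes at each vertex where the right-hand side does.

Let $f_1=f_2-\eta u$ on $X$ and $f_1=+\infty$ elsewhere. Then $f=-\eta u$ on $X$. A local minimizer of $f$ must maximize $u$ on every cell containing it. The only maximizer on $P_{\pi(t)}$ is $z_{\min\{t,l-1\}}$, and $z_t$ also lies in $P_{\pi(t+1)}$. Hence $z_{l-1}$ is the only local minimizer.

**Simulation of a query.** A *probe* of $j$ reveals the position of $j$ in $\pi$ and the indices in the adjacent positions. It determines $f_1$ on $P_j$. We show that seven probes answer any query $\psi$.

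We may assume that $\psi$ is finite somewhere on $X$. Let $\mu=\min_X(f_2+\psi)$. The subdifferential sum rule at a minimizer gives convex weights $\lambda_i$, supported on at most four indices, such that $\sum_i\lambda_i\varphi_i+\psi\ge\mu$ on $X$. Choose $j$ with $\lambda_j\ge1/4$. This choice does not depend on $\pi$, and
$$
f_2+\psi\ge\mu+\tfrac14(f_2-\varphi_j)\quad\text{on }X .
$$

Let $x$ minimize $f_1+\psi$. Since $f_1\le f_2$ on $X$, its value is at most $\mu$. If $x\in P_k$, where $k\ne j$ is not consecutive with $j$, then (b) gives
$$
\mu\ge\mu+\tfrac1{20}(f_2-\varphi_j)(x),
$$
so $x\in P_j$. All minimizers therefore lie in $P_j$ or in the cells of the indices consecutive with $j$. Three probes determine the optimal value and the solution set. Four more determine $f_1$ near the chosen minimizer.

**Counting probes.** Once $z_{l-1}$ is known, one further probe reveals position $l$. So a successful run with $Q$ queries reveals position $l$ within $q=7Q+1$ probes.

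Against a deterministic algorithm, place each probed index that has not yet been revealed in the first unrevealed position. The revealed positions form an initial segment that grows by at most two per probe. Thus $q\ge l/2$.

Against a randomized algorithm, take $\pi$ uniformly at random and assume $3q<l$. Given the previous answers, an unrevealed index is uniformly distributed over at least $l-3q$ positions. A probe of a revealed index increases the largest revealed position by at most one. So position $l$ can be revealed only if some probe of an unrevealed index lands in the last $q+1$ positions. This has probability at most $q(q+1)/(l-3q)$. Success with probability $1/2$ therefore requires $q=\Omega(\sqrt l)$. □

## 5 Smoothed Complexity of Plain Descent

Here every piece has its own parameter, so $m=l$ and $y^j$ is the $j$-th unit vector $e_j$. Almost surely exactly one index is active at each $x^j$. The method of [4, Algorithm 6.3], started at $x^1$, then follows plain descent or stops earlier.

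**Theorem 5.1.** *In the smoothed model with $y^j=e_j$, the expected number of subproblems solved by plain descent is at most*
$$
6+2\ln l+\sqrt{2\ln l}\,\frac{\Delta}{\sigma}.
$$

*Proof.* Put $\rho=\sqrt{2\ln l}\ge1$, $\theta=\sigma/\rho$ and $w=b-\bar b$. We ignore the null set of parameters at which ties occur. Let $E_j$ be the set of $b$ for which descent visits $j$ and $G_j(b)<\theta$. Let $S_j$ be the set of $b$ for which it ends at $j$.

If $b\in E_j$, then $b-\theta e_j\in S_j$. Indeed, this change raises $\varphi_j$ by $\theta$ and leaves the other pieces unchanged. The new run follows the old one until it selects $j$, which happens no later than before. It then stops, because $G_j$ has become negative.

If $w_j\ge-\rho\sigma$, the ratio of the Gaussian densities at $b$ and at $b-\theta e_j$ is
$$
\exp\Big(\frac{\theta^2-2\theta w_j}{2\sigma^2}\Big)\le e^{3/2}.
$$
Also $\mathbb P(w_j<-\rho\sigma)\le1/l$. Hence $\mathbb P(E_j)\le e^{3/2}\mathbb P(S_j)+1/l$. The sets $S_j$ are disjoint, so $\sum_j\mathbb P(E_j)<6$.

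Every visited index with $G_j(b)\ge\theta$ is followed by a decrease of $V$ by at least $\theta$. The total decrease is at most $\Delta+w_1+\max_j(-w_j)$, whose expectation is at most $\Delta+\rho\sigma$. Dividing by $\theta$ completes the proof. □

**Remark 5.2.** This proof raises one piece without changing any other. That is impossible when exponentially many pieces share $m$ parameters, so the next section uses a different method.

## 6 A Randomized Method for Exact Local Minimization

Throughout this section we consider a descent system of width $D$ in the smoothed model.

The idea is as follows. Let the parameter perform a Brownian motion, and move whenever the gain reaches a threshold $\delta$. Between moves the current value is a martingale, so only about $\Delta/\delta$ moves can occur. An index that is nearly unstable leads to a move within time about $\delta^2$. The total time spent at such indices is therefore about $\Delta\delta$, and at a random time the current index is probably stable. The method arranges for the input $b$ to be the position of the path at such a time.

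### 6.1 Description of the method

For an integer *level* $s\ge1$ put
$$
T=\frac{\sigma^2}{m^2},\qquad \delta=2^{-s}\sqrt T,\qquad L=7D\sqrt{m+s}.
$$
The analysis also uses
$$
A=m\Big(\frac\Delta\sigma+L\Big),\qquad \Lambda=\ln(2^sA). \tag{6.1}
$$
Note that $A\ge L>7$ and $\Lambda>1$.

**Algorithm 6.1.** Descent along a Brownian bridge at level $s$.

*Step 1.* Draw $\tau$ uniformly from $(0,T)$ and define $\tau'$ by $1/\tau'=1/\tau+m/\sigma^2$. Draw $c_0$ from $N(b,\tau'I)$. Set $t:=0$, $c:=c_0$ and $j:=1$.

*Step 2.* Evaluate $G_j(c)$. If $G_j(c)\ge\delta$, make a move and repeat Step 2.

*Step 3.* Set $d:=2\delta-G_j(c)$ and $h:=(d/L)^2$. If $t+h\ge\tau$, go to Step 4. Otherwise draw a standard Gaussian vector $\xi$, set
$$
c:=c+\frac{h}{\tau-t}(b-c)+\sqrt{h\Big(1-\frac h{\tau-t}\Big)}\;\xi,
$$
then set $t:=t+h$ and go to Step 2.

*Step 4.* If $G_j(b)<0$, return $j$. Otherwise report failure.

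Any returned index is stable at the input $b$ itself. The algorithm is finite, since each move lowers $V$ at the current parameter and $d>\delta$ in Step 3.

### 6.2 Analysis of one run

We compare the algorithm with a *reference experiment*, whose law is denoted by $\mathbb Q$. In it we draw independently:

- a vector $c_0$ from $N(\bar b,(1+1/m)\sigma^2I)$;
- a standard Brownian motion $W$ in $\mathbb R^m$;
- a time $\tau$, uniform on $(0,T)$.

We put $c_t=c_0+W_t$ and *define* $b=c_\tau$. Steps 2–4 are then executed from $t=0$ and $j=1$, except that Step 3 reads the new parameter from the path $(c_t)$.

Let $\mathbb P$ be the law of the actual run, including its random input $b$.

**Proposition 6.2.** *Every event $E$ determined by $\tau$, $b$ and the run satisfies $\mathbb P(E)\le e\,\mathbb Q(E)$.*

*Proof.* Under $\mathbb Q$, given $(\tau,c_0,b)$, the path on $[0,\tau]$ is a Brownian bridge from $c_0$ to $b$. Step 3 uses exactly the transition law of this bridge, and each new time is determined by the values already seen. So the conditional law of the run given $(\tau,c_0,b)$ is the same in both experiments.

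It remains to compare the densities of $(c_0,b)$ given $\tau$. Put $w=b-\bar b$ and $z=c_0-b$. The density under $\mathbb P$ divided by the density under $\mathbb Q$ equals
$$
\Big(1+\frac1m\Big)^{m/2}\Big(1+\frac{m\tau}{\sigma^2}\Big)^{m/2}
\exp\left\{\frac1{2\sigma^2}\Big(\frac{\|w+z\|^2}{1+1/m}-\|w\|^2-m\|z\|^2\Big)\right\}.
$$
The exponent is nonpositive by the Cauchy–Schwarz inequality. Since $m\tau/\sigma^2\le1/m$, the ratio is at most $(1+1/m)^m\le e$. □

In the reference experiment, define the *extended run* by using $T$ in place of $\tau$ in the stopping test of Step 3. It depends only on the path, so it is independent of $\tau$.

Let $0=t_0<\dots<t_N<T$ be the times it visits. Let $j_i$ be the index after all moves at time $t_i$, and put
$$
d_i=2\delta-G_{j_i}(c_{t_i})>\delta,\qquad t_{i+1}=t_i+(d_i/L)^2 .
$$
Thus $t_{N+1}\ge T$, and $t_{i+1}$ is known at time $t_i$. The run with horizon $\tau$ is the initial part of the extended run that ends at the $i$ with $t_i<\tau\le t_{i+1}$. Let $M$ be the number of moves in the extended run.

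**Proposition 6.3.** $\mathbb Q(M+1>2^sA)\le2e^{-s}$.

*Proof.* Put $U_j(c)=V_1(c)-V_j(c)$. By (3.6), for all $j$ and $c$,
$$
U_j(c)\le\Delta+D\|c-\bar b\| .
$$
Follow the value of $U$ at the current index and at $c_t$, up to time $T$. It starts at zero and increases by at least $\delta$ at each move. Its total change between moves is
$$
S=\int_0^T\langle H_t,dW_t\rangle,\qquad H_t=y^1-y^{j_i}\ \text{ for } t_i<t\le t_{i+1}.
$$
Therefore
$$
\delta M\le\Delta+D\|c_T-\bar b\|-S. \tag{6.2}
$$

The process $H$ is predictable and $\|H_t\|\le D$. The exponential martingale gives $\mathbb E e^{-\lambda S}\le e^{\lambda^2D^2T/2}$ for all $\lambda$. Hence $-S\le D\sqrt{2sT}$ except with probability $e^{-s}$.

The vector $c_T-\bar b$ is centred Gaussian with covariance $(1+1/m+1/m^2)\sigma^2I$. By (3.1), its norm is at most $2\sqrt3\,\sigma\sqrt{m+s}$ except with probability $e^{-s}$.

Since $2\sqrt3+\sqrt2<5$ and $\delta=2^{-s}\sigma/m$, outside these two events (6.2) gives
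$$
M\le2^sm\big(\Delta/\sigma+5D\sqrt{m+s}\big)\le2^sA-1 .\qquad\square
$$

The next proposition shows that few time steps pass between successive moves. Put $\nu=\lceil40L^2\Lambda\rceil$, so that $\nu+1\le41L^2\Lambda$.

**Proposition 6.4.** *With $\mathbb Q$-probability at least $1-3\cdot2^{-s}$,*
$$
M+1\le2^sA\qquad\text{and}\qquad N+1\le2^sA\nu. \tag{6.3}
$$

*Proof.* For all real $z$,
$$
\sqrt{(1+z)_+}\le1+\frac z2-\frac{z^2}8+\frac{z^3}{16}+z^4 .
$$
For $z\ge-1$ this follows from Taylor's formula. For $z<-1$ the right-hand side is positive. So for a standard Gaussian $\zeta$ and $0<\kappa\le1/7$,
$$
\mathbb E\sqrt{(1+\kappa\zeta)_+}\le1-\frac{\kappa^2}8+3\kappa^4\le1-\frac{\kappa^2}{16}. \tag{6.4}
$$

Condition on the path up to $t_i$, and suppose that $i<N$. Let $k$ attain the maximum in $G_{j_i}(c_{t_i})$. Keeping only this term of (3.5) at the next time gives
$$
2\delta-G_{j_i}(c_{t_{i+1}})\le d_i-\langle y^{j_i}-y^k,c_{t_{i+1}}-c_{t_i}\rangle=d_i(1+\kappa\zeta).
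$$
Here $\zeta$ is conditionally standard Gaussian, and $\kappa=\|y^{j_i}-y^k\|/L$ lies in $[1/L,1/7]$ by (3.6). If no move occurs at $t_{i+1}$, the left-hand side equals $d_{i+1}$. By (6.4), the conditional expectation satisfies
$$
\mathbb E\big[\sqrt{d_{i+1}}\,\mathbf 1\{\text{no move at }t_{i+1}\}\big]\le e^{-1/(16L^2)}\sqrt{d_i}. \tag{6.5}
$$

Now let $i$ be a stopping index. Let $F_i$ be the event that $i+\nu\le N$ and no move occurs at $t_{i+1},\dots,t_{i+\nu}$. If $i<N$, then $d_i<L\sqrt T\le2^sA\delta$. On $F_i$ we have $d_{i+\nu}>\delta$. Iterating (6.5) therefore gives
$$
\mathbb Q(F_i)\le\sqrt{2^sA}\;e^{-\nu/(16L^2)}\le(2^sA)^{-2}.
$$

Divide $0,\dots,N$ into blocks, starting a block at $0$ and at every $i$ at which a move occurs. The starts of the blocks are stopping indices. By a union bound, except with probability $(2^sA)^{-1}\le2^{-s}$, each of the first $\lfloor2^sA\rfloor$ blocks has at most $\nu$ elements. There are at most $M+1$ blocks, so Proposition 6.3 completes the proof. □

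**Theorem 6.5.** *With probability at least $1-1800\cdot2^{-s}A\Lambda$ over the input and its own random choices, Algorithm 6.1 returns an index stable at $b$ after fewer than $2^sA$ moves and at most $41\cdot2^sAL^2\Lambda$ evaluations.*

*Proof.* We first work under $\mathbb Q$. If (6.3) holds, the number of evaluations, including the one in Step 4, is at most
$$
M+(N+1)+1\le2^sA(\nu+1)\le41\cdot2^sAL^2\Lambda.
$$
It remains to bound the probability of failure. Let $i$ satisfy $t_i<\tau\le t_{i+1}$.

Suppose first that $d_i<4\delta$. Under (6.3), the intervals with this property have total length at most
$$
(N+1)\frac{16\delta^2}{L^2}\le656\cdot2^{-s}A\Lambda\,T .
$$
The time $\tau$ is uniform on $(0,T)$ and independent of the extended run. So the probability that (6.3) holds and $d_i<4\delta$ is at most $656\cdot2^{-s}A\Lambda$.

Suppose next that $d_i\ge4\delta$. If $\mathcal N(j_i)$ is empty, Step 4 succeeds. Otherwise $G_{j_i}(c_{t_i})\le-d_i/2$ and $G_{j_i}$ is $D$-Lipschitz. Failure then requires
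$$
\|c_\tau-c_{t_i}\|\ge \frac{d_i}{2D}.
$$
For fixed $\tau$, the time $t_i$ is a stopping time, because $t_{i+1}$ is known at $t_i$. Hence $c_\tau-c_{t_i}=\sqrt{\tau-t_i}\,\xi$ with $\xi$ standard Gaussian. Since $\sqrt{\tau-t_i}\le d_i/L$, failure requires $\|\xi\|\ge L/(2D)$. By (3.1), this has probability at most $e^{-s}$.

The exceptional events have total $\mathbb Q$-probability at most $660\cdot2^{-s}A\Lambda$. Proposition 6.2 and the inequality $660e<1800$ give the result. □

### 6.3 Polynomial expected complexity

Up to lower order factors, each additional level doubles the work and halves the failure probability. This allows us to bound the expected work. Let $K\ge\log_2l$ be a given integer.

**Algorithm 6.6.** Exact local minimization.

*Step 1.* Start $K+1$ processes on the input $b$: Algorithm 6.1 at the levels $s=1,\dots,K$, and plain descent.

*Step 2.* In each round, let every unfinished process perform one evaluation. Stop as soon as one of them has found an index stable at $b$.

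**Theorem 6.7.** *For every descent system of width $D$ in the smoothed model, Algorithm 6.6 almost surely returns an index stable at $b$. Its expected number of evaluations is*
$$
O\big(K^2D^2(m+K)\,A^2\,(K+\ln A)^2\big),\qquad A=m\Big(\frac\Delta\sigma+7D\sqrt{m+K}\Big), \tag{6.6}
$$
*with an absolute implied constant.*

*In particular, suppose that $1\le\|y^j-y^k\|\le D$ for all $j\ne k$ in Problem (3.2). Then the algorithm finds an exact local minimizer, and (6.6) bounds the expected number of convex subproblems.*

*Proof.* By (3.6), each equation $V_j(b)-V_k(b)=r_{jk}$ with $k\in\mathcal N(j)$ defines a hyperplane. Almost surely $b$ lies on none of them. Plain descent then finds a stable index within $l$ evaluations, so the number $R$ of rounds is at most $2^K$.

Let $L,A,\Lambda$ be the values at level $K$. They bound the values at all lower levels. Put $B=41AL^2\Lambda$ and $p=1800A\Lambda$. Theorem 6.5 gives
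$$
\mathbb P(R>2^sB)\le p\,2^{-s},\qquad s=1,\dots,K.
$$
Integrating the tail of $R$ over the intervals $[2^sB,2^{s+1}B]$, we obtain
$$
\mathbb ER\le2B+\sum_{s=1}^K2^sB\cdot p\,2^{-s}=2B+KBp .
$$
Each round has at most $K+1$ evaluations, and (6.6) follows. □

Apart from evaluations and subproblems, the algorithm needs $O(m)$ arithmetic operations and random samples per evaluation. The bound (6.6) involves neither the dimension $n$ nor the number of pieces of $f_1$.

The noise need not be Gaussian.

**Corollary 6.8.** *Let $b_1,\dots,b_m$ be independent, with densities supported in $[-1,1]$ whose total variation on $\mathbb R$ is at most $\phi$. Run Algorithm 6.6 with $\sigma=1/(2m\phi)$. Then Theorem 6.7 holds with $\Delta$ replaced by its maximum over $\bar b\in[-1,1]^m$.*

*Proof.* Let $g$ be one of the densities and $dg$ its derivative, a signed measure. Let $\gamma$ be the density of $N(0,\sigma^2)$ and $\Gamma$ its distribution function. For almost every $x$,
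$$
g(x)-(\gamma*g)(x)=\int\big[\mathbf 1\{z\le x\}-\Gamma(x-z)\big]\,dg(z)\le\sigma\sqrt{\pi/2}\;(\gamma*|dg|)(x),
$$
by the Gaussian tail bound. So $g$ is at most the convolution of $\gamma$ with a positive measure on $[-1,1]$ of mass at most $1+1/m$.

Taking products, the law of $b$ is at most $e$ times a mixture of the laws $N(\bar b,\sigma^2I)$ with $\bar b\in[-1,1]^m$. The algorithm does not use $\bar b$, so Theorem 6.7 applies to every component of the mixture. □

This covers all unimodal densities on $[-1,1]$ bounded by $\phi/2$, including uniform distributions on unknown intervals.

### 6.4 Sums of maxima and combinatorial local search

**Corollary 6.9.** *Let*
$$
f(x,b)=f_1(x)-\sum_{r=1}^{q}\max_{i\in I_r}\big[\langle a^{ri},x\rangle-b_{ri}\big],\qquad |I_r|\ge2,\quad m=\sum_r|I_r| .
$$
*Suppose that $f_1$ is proper, convex and polyhedral with domain in the unit ball, and that $\|a^{ri}\|\le1$, $|\bar b_{ri}|\le1$ and $\sigma\le1$. In the smoothed model, Algorithm 6.6 finds an exact local minimizer by solving*
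$$
O\big(m^{10}\sigma^{-2}\ln^2(2/\sigma)\big)
$$
*linear programs of the form (3.3) in expectation. It uses $O(mn)$ further operations per evaluation.*

*Proof.* Take $J=\prod_rI_r$, and let $y^j\in\{0,1\}^m$ indicate the terms selected by $j$. We may take $D=\sqrt m$ and $K=m$. For every $k$,
$$
V_1(\bar b)-V_k(\bar b)\le\varphi_k(x^k,\bar b)-\varphi_1(x^k,\bar b)\le4q\le2m .
$$
Thus $A=O(m^2/\sigma)$, and (6.6) gives the stated bound.

To evaluate $G_j$, compute for each $r$ the largest gain $g_r$ at $x^j$ from changing the $r$-th selected term. Then $G_j=\sum_r(g_r)_+$ if some $g_r$ is positive, and $G_j=\max_rg_r$ otherwise. □

**Corollary 6.10.** *Consider a local search problem with at most $2^K$ solutions, in which the solution $j$ has cost $\langle b,y^j\rangle$ with $y^j\in\{0,1\}^m$. Suppose that an initial solution and the neighbourhoods do not depend on $b$. Suppose also that the initial solution, the vectors $y^j$ and the list of neighbours of a solution can be computed in polynomial time.*

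*If $b$ is drawn from $N(\bar b,\sigma^2I)$ with $\bar b\in[-1,1]^m$, then an exact local optimum can be found in expected time polynomial in the instance size, $m$, $K$ and $1/\sigma$. The same holds for the distributions of Corollary 6.8, with $\phi$ in place of $1/\sigma$.*

*Proof.* Put $v_j=0$ and $r_{jk}=0$. Let $\mathcal N(j)$ consist of the neighbours $k$ with $y^k\ne y^j$. The omitted neighbours have the same cost as $j$, so a stable index is a local optimum. The system has width $\sqrt m$, and $\Delta\le m$. Apply Theorem 6.7 and Corollary 6.8. □

## 7 Illustrative Examples

**Example 7.1.** The bound of Theorem 5.1 can be attained up to a factor $O(\ln l)$. Let $n=1$, $\varphi_j=jx-b_j$ and $\bar b_j=j^2/2$. Let $f_1$ have domain $[1,l]$ and interpolate $(x-1)^2/2$ linearly between the integers.

For $j<l$ we have $x^j=j+1$, and at this point the unperturbed piece $j+1$ exceeds all others by at least $1/2$. Also $\Delta<l$. Take $\sigma=1/(8\sqrt{\ln l})$. With probability at least $1-1/l$, all perturbations are smaller than $1/4$ in absolute value, and descent visits all $l$ indices. The bound of Theorem 5.1 is $O(l\ln l)$.

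**Example 7.2.** Without perturbation, the problem in Corollary 6.9 is PLS-hard. Take a graph with no isolated vertices and with positive integer weights $w_1,\dots,w_q$ on its edges. Replace $w_i$ by $2^{q+1}w_i+2^i$. No nonempty signed sum of distinct new weights vanishes, and a cut that is locally optimal for the new weights is locally optimal for the old ones. Consider
$$
f(x)=-\sum_{uv}w_{uv}|x_u-x_v|,\qquad x\in[-1,1]^n,
$$
where the sum runs over the edges. Rescaling puts this problem in the form of Corollary 6.9.

Along each coordinate, $f$ is concave and has no piece of slope zero. So every local minimizer is a vertex of the cube, that is, a cut. Moving $x_u$ inwards shows that the cut edges at $u$ weigh at least as much as the uncut ones. Hence no single flip improves the cut. Finding such a cut is PLS-complete [18].

**Example 7.3.** Corollary 6.10 applies to the following problems, with $k$ fixed.

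1. *Maximum cut with flips of up to $k$ vertices, on an arbitrary graph.* Here $y^j$ is the incidence vector of the cut edges and $-b$ is the vector of edge weights. This includes $k=3$, where improving sequences can be superpolynomially long after perturbation [12].

2. *The travelling salesman problem with the $k$-opt neighbourhood on a complete graph.* Here $y^j$ is the incidence vector of the tour, and the edge lengths are perturbed independently.

3. *Pure Nash equilibria of congestion games with listed strategies.* The parameter $b_{ei}$ is the delay of resource $e$ under load $i$, and $y^j_{ei}=1$ when at least $i$ players use $e$ in the profile $j$. Then $\langle b,y^j\rangle$ is Rosenthal's potential [17], whose local minimizers are the pure equilibria.

## 8 Conclusions

In the worst case, no deterministic method based on convex subproblems finds a local minimizer of a DP function with essentially fewer subproblems than enumeration. Randomization reduces their number to order $\sqrt l$ and no further. After a small perturbation of the constant terms, polynomially many linear programs suffice for normalized sums of maxima. The argument applies to every descent system of polynomial width and gap, and so covers a large class of combinatorial local search problems.

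Theorem 6.7 concerns the new method and gives no bound for plain descent when the pieces share parameters. Corollary 6.8 needs densities of bounded variation, whereas the analyses in [2, 5, 7] allow arbitrary bounded densities. Whether the result extends to that model is left open, as is the optimal dependence on $m$ and $\Delta/\sigma$.
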